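# Minimax Limits of Error-Feedback Control for Multimodal Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Many systems respond to concept drift by watching their own prediction error and adjusting a learning rate or a fusion weight. We determine how well this design can work. The setting is online regression with $d$ Gaussian features split among any number of modalities. The target moves, gradually or abruptly, at average rate $\delta$. Among passive error-driven controllers, the minimax average excess error is

$$\Theta\big((d\delta)^{2/3}+d^{3/7}\delta^{4/7}\big).$$

The class includes arbitrary per-modality learning rates, error-triggered resets, and fusion weights bounded away from zero. A controller with one scalar state attains this rate, as we prove with an explicit Lyapunov function. Fixed schedules cannot beat $(d\delta)^{1/2}$, and no learner can beat $(d\delta)^{2/3}$. Passive feedback is therefore optimal among all learners when $\delta\ge d^{-5/2}$, and polynomially suboptimal for slower drift. A controller that still sees only the error, but briefly deploys amplified gradient sums as probes, closes the gap up to logarithmic factors.

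## 1 Introduction

A deployed multimodal predictor becomes stale when the relation between one of its inputs and the label changes. The usual alarm for such concept drift is the predictor's own error. Classical detectors reset a model when its error rises [2, 3], and adaptive filters raise their step size in the same situation [4]. Pan et al. [1] turned this practice into a control framework, LS-OGD, in which errors regulate the learning rate and the fusion weight. Their stability analysis starts from an assumed contraction of a scalar error recursion. It does not quantify what the feedback contributes.

Three questions remain. (1) **Benefit:** Can error feedback provably outperform every fixed schedule? (2) **Sufficiency:** Is the error an adequate signal of drift, or is accuracy lost by ignoring the directions of the gradients? (3) **Repair:** If accuracy is lost, can a different actuator recover it from the same signal?

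This paper answers these questions for linear heads on Gaussian features.

| Learner | Optimal worst-case average excess error |
|---|---|
| Fixed schedule | at least of order $(d\delta)^{1/2}$ |
| Passive error feedback | of order $(d\delta)^{2/3}+d^{3/7}\delta^{4/7}$ |
| Error feedback with probing | $(d\delta)^{2/3}$ up to logarithms |
| Unrestricted | at least of order $(d\delta)^{2/3}$ |

For fixed dimension and fixed total drift over $T$ rounds, the first three rows correspond to cumulative errors $T^{1/2}$, $T^{3/7}$ and $T^{1/3}$. The contributions are as follows.

**An Optimal Lyapunov-Stable Controller:** One gradient iterate and one scalar state attain the passive rate with no logarithmic factor. A restarted version has the same ultimate bound without knowing $\delta$.

**A Matching Limit for Passive Feedback:** No passive controller does better, whatever its memory, randomization or computing power. The proof reverses the direction of the regression. This makes the errors pure noise while changing the law of the data only at fourth order.

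**Recovery by Probing:** Without passivity, the same error signal suffices for the unrestricted rate up to logarithms.

## 2 Related Work

**Error-Driven Drift Adaptation:** DDM [2] and error monitoring with ADWIN [3] are standard drift detectors. Kwong and Johnston [4] drive the LMS step size by the squared error. Aboulnasr and Mayyas [5] use error correlations instead, to reduce sensitivity to noise. Our controller is a centered version of the variable forgetting factor of Fortescue, Kershenbaum and Ydstie [6]. Hinder et al. [7] show that changes in loss need not match changes in the decision boundary. We know of no earlier minimax rate for this family of methods.

**Tracking Rates and Restricted Feedback:** Linear estimators are suboptimal under bounded variation [8]. In the closest earlier work, Baby and Wang [9] separate linear forecasters, with cumulative error of order at least $T^{1/2}$, from a wavelet-based restart method with error $\tilde O(T^{1/3})$. Ensemble methods extend the exponent $1/3$ to curved losses [10, 11]. These methods inspect the observations or compare several models. Proposition 1 adapts the known lower-bound arguments to our model, and our probing scheme borrows the multiscale restart idea of [9].

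Recent work treats the limits of momentum under drift [12] and tracking with multiple change points [13]. In bandit optimization [14, 15], the whole learner sees only loss values, and their weak information near a minimizer is a familiar obstacle. In our problem the weights still receive full gradients, so a lower bound must also control what leaks from the weights into later errors. Exciting a system in order to learn about it goes back to Feldbaum [16].

## 3 Preliminary and Problem Formulation

**Concept Drift:** In round $t$ the input is $x_t=(x_t^{(1)},\dots,x_t^{(M)})\in\mathbb R^d$ and the label is

$$y_t=\langle\theta_t,x_t\rangle+\xi_t .$$

The targets $\theta_t$ are fixed in advance and lie in the Euclidean unit ball $\mathbb B$. Write $\delta_t=\|\theta_{t+1}-\theta_t\|$ and $P_T=\sum_{t<T}\delta_t$.

**Multimodal Model:** Modality $j$ has a linear head $\vartheta_t^{(j)}$ and a fusion weight $\alpha_t^{(j)}$, both chosen before round $t$. The prediction is

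$$\hat y_t=\sum_j\alpha_t^{(j)}\langle\vartheta_t^{(j)},x_t^{(j)}\rangle=\langle w_t,x_t\rangle .$$

**Error Measures:** The observed error is $e_t=y_t-\hat y_t$. The excess error is $m_t=\|\theta_t-w_t\|^2$, and its expected total is

$$R_T=\mathbb E\sum_{t\le T}m_t .$$

**Adaptation Controller:** A learner is *error-driven* if every coordinate of its deployed weights has the form

$$w_{t,i}=b_{t,i}+\sum_{s<t}c^i_{t,s}\,x_{s,i}.\tag{1}$$

Here $b_{t,i}$ and $c^i_{t,s}$ are arbitrary measurable functions of $e_1,\dots,e_{t-1}$ and an independent random seed. Thus the inputs enter through gradient steps, and all decisions are made from the errors. Gradient descent with controlled rates has $c^i_{t,s}=\eta_se_s$.

A *fixed schedule* is the special case in which $b$ is deterministic and $c^i_{t,s}=\gamma^i_{t,s}e_s$ with deterministic $\gamma$.

**State and Lyapunov Function:** The proposed controller has parameters $H,L$ and a scalar state $n_t\ge0$. Starting from $w_1=0$ and $n_1=0$, it sets $N_t=H+n_t$ and $\eta_t=1/N_t$, and updates

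$$w_{t+1}=w_t+\eta_te_tx_t,\qquad n_{t+1}=\lambda_tn_t+\tfrac12,\qquad \lambda_t=\sqrt{1+\tfrac2H}\,\exp\!\Big(-\frac{e_t^2}{H}-\frac1L\Big).\tag{2}$$

Errors above the noise level shorten the effective memory $N_t$. With $U_t=\operatorname{dist}(w_t,\mathbb B)^2$, define

$$\Phi_t=\sqrt{H(H+N_tm_t)},\qquad \Psi_t=N_tU_t,\qquad \Lambda_t=-\log(N_t/H).$$

Our Lyapunov function is

$$V_t=9\Phi_t+4\Psi_t+51d\,\Lambda_t .$$

**Proposed Algorithms:** We call (2) Algorithm 1. Appendix A gives its self-tuning version, Algorithm 2, and the probing controller, Algorithm 3.

Throughout, $\lesssim$ and $\gtrsim$ hide universal constants, and $\mathbb E_t$ denotes expectation given the rounds before $t$.

## 4 Main Results

### 4.1 Axioms and Controller Properties

**Axiom 1 (Bounded Average Drift)** The path length satisfies $P_T\le\delta T$, where $1/T\le\delta\le1/d$.

This allows both gradual and abrupt drift, in one modality or in several.

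**Axiom 2 (Gaussian Stream)** The variables $x_t\sim\mathcal N(0,I_d)$ and $\xi_t\sim\mathcal N(0,1)$ are all independent.

Axiom 2 is assumed throughout. It implies that $G_t=e_t/\sqrt{1+m_t}$ is standard normal and independent of the past.

**Axiom 3 (Passivity)** For some $K\ge1$, every error sequence, every seed, and all $i,s,a$ with $a\ge1$ and $s+2a\le T$,

$$a\,(c^i_{s+a,s})^2\le K^2\sum_{j=1}^{2a}(c^i_{s+j,s})^2 .\tag{3}$$

An error-driven learner satisfying (3) is *$K$-passive*. The condition forbids brief spikes in the influence of an old sample. It holds with $K=1$ whenever $|c^i_{t,s}|$ is monotone in $t$. This covers each of the following:

- gradient descent with arbitrary error-dependent rates, of either sign, for each modality or coordinate;
- the same method with error-triggered weight decay, resets or random perturbations;
- heavy-ball momentum with nonnegative error-dependent coefficients.

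Multiplying the heads of any of these methods by error-dependent fusion weights in $[1/K,1]$ gives a $K$-passive learner. Algorithms 1 and 2 are $1$-passive.

### 4.2 Evolution of the Lyapunov Function

**Lemma 1 (One-Step Lyapunov Inequality)** Let $240d\le H\le L\le H^2$. Then Algorithm 1 satisfies

$$\mathbb E_tV_{t+1}-V_t\le-\frac{m_t}{2}+\frac{102\,d}{L}+9\delta_t\,\mathbb E_t\sqrt{HN_{t+1}} .$$

The three terms are the dissipation, the cost of noise and the cost of drift.

**Remark 1 (On the Form of the Lyapunov Function)** The dissipation does not shrink with the learning rate, and the drift cost is linear in $\delta_t$. The square root in $\Phi_t$ gives the linear drift cost, but it also flattens the function at large errors. Feedback compensates, because $N_t$ contracts when the error is large.

### 4.3 Stability under Bounded Concept Drift

Define

$$\varepsilon_B(\delta)=(d\delta)^{2/3}+d^{3/7}\delta^{4/7}.$$

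**Theorem 1 (Tracking by Error Feedback)** Let $240d\le H\le L\le H^2$. For every $T$ and every target sequence, Algorithm 1 satisfies

$$R_T\le28(1+P_T)\sqrt{HL}+\frac{204\,dT}{L}.$$

Under Axiom 1, the choice

$$L=240\min\{d^{1/3}\delta^{-2/3},(d/\delta)^{4/7}\},\qquad H=\max\{240d,\sqrt L\}\tag{4}$$

gives $R_T\le C_1T\varepsilon_B(\delta)$ for a universal constant $C_1$.

The method uses $O(d)$ time and memory per round. Knowledge of $\delta$ and $T$ can be removed.

**Corollary 1 (Ultimate Bound under Unknown Drift)** For every $T\ge d$, Algorithm 2 satisfies

$$R_T\lesssim T\,\varepsilon_B\!\Big(\frac{1+P_T}{T}\Big)+\sqrt T .$$

Hence $\limsup R_T/T\lesssim\varepsilon_B(\bar\delta)$, where $\bar\delta=\limsup P_T/T$. In particular, the average excess error tends to zero if the drift dies out.

### 4.4 The Limit of Passive Error Feedback

The lower bound rests on a dichotomy for one coordinate in one time window.

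**Lemma 2 (Pay for Noise or Miss the Drift)** Consider a $K$-passive learner with $d=1$ over $2L$ rounds, where $L$ is a positive integer. Let $\rho(\theta)$ be its expected total excess error when the target is constantly $\theta$. Put $\epsilon=\frac14L^{-1/4}$ and $c_0=1/(20\cdot280^2)$. Then

$$\rho(0)\ge\frac{c_0}{K}\qquad\text{or}\qquad\rho(\epsilon)\ge\frac{\sqrt L}{128}.$$

The gradients reveal a change of this size within about $\sqrt L$ rounds. A passive learner that is quiet in stationary periods nevertheless leaves it uncorrected for about $L$ rounds.

**Proposition 1 (Reference Rates)** Take suprema over targets satisfying Axiom 1.

1. Every learner has $\sup R_T\gtrsim T(d\delta)^{2/3}$.
2. Every fixed schedule has $\sup R_T\gtrsim T(d\delta)^{1/2}$.

**Theorem 2 (Minimax Error of Passive Control)** Under Axioms 1–3, every $K$-passive learner satisfies

$$\sup\frac{R_T}{T}\gtrsim(d\delta)^{2/3}+(d/K)^{3/7}\delta^{4/7}.$$

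This holds even if the learner knows $d$, $\delta$ and $T$. Consequently, for fixed $K$, the minimax average excess error of $K$-passive learners is $\Theta(\varepsilon_B(\delta))$.

The two terms of $\varepsilon_B$ meet at $\delta=d^{-5/2}$. Above this threshold, Algorithm 1 is optimal among all learners, up to a constant. Below it, passive control exceeds $(d\delta)^{2/3}$ by a factor of order $(d^{5/2}\delta)^{-2/21}$. Since Algorithm 1 uses one global rate, per-modality rates and fusion weights bounded away from zero cannot improve the worst-case order.

### 4.5 Restoring the Optimal Rate by Probing

**Theorem 3 (Active Error Feedback)** Algorithm 3 is error-driven. Under Axiom 1 it satisfies

$$R_T\lesssim T(d\delta)^{2/3}\log^6(2T),$$

where the cost of all probes is included in $R_T$.

Thus Axiom 3 cannot be dropped from Theorem 2. The error signal carries enough information once the controller may amplify accumulated gradients for a few rounds and then withdraw them. All proofs are in Appendix B.

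## 5 Conclusion

Error feedback improves the exponent of the drift rate from $1/2$ to $4/7$, and a scalar controller with an explicit Lyapunov function realizes this gain. The same controller is optimal among all learners when the drift is fast relative to the dimension. For slow drift, no passive detector or learning-rate rule can reach the exponent $2/3$. Reaching it requires probing or a learner outside the error-driven class. Appendix C states the limits of these conclusions.

## References

[1] T. B. Pan, M. Zhu, A. Cole, R. Wilson, D. Woodard. Lyapunov-stable adaptive control for multimodal concept drift. arXiv:2510.15944, 2025.

[2] J. Gama, P. Medas, G. Castillo, P. Rodrigues. Learning with drift detection. *SBIA*, 2004.

[3] A. Bifet, R. Gavaldà. Learning from time-changing data with adaptive windowing. *SDM*, 2007.

[4] R. Kwong, E. Johnston. A variable step size LMS algorithm. *IEEE Trans. Signal Processing*, 1992.

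[5] T. Aboulnasr, K. Mayyas. A robust variable step-size LMS-type algorithm: analysis and simulations. *IEEE Trans. Signal Processing*, 1997.

[6] T. Fortescue, L. Kershenbaum, B. Ydstie. Implementation of self-tuning regulators with variable forgetting factors. *Automatica*, 1981.

[7] F. Hinder, V. Vaquet, J. Brinkrolf, B. Hammer. On the change of decision boundary and loss in learning with concept drift. *IDA*, 2023.

[8] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.

[9] D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

[10] D. Baby, Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. *COLT*, 2021.

[11] Y.-J. Zhang, P. Zhao, M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.

[12] S. Sahu, C. Hogan, M. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026.

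[13] T. Gafni, G. Iyengar, A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.

[14] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

[15] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, A. Akhavan. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.

[16] A. Feldbaum. Dual control theory I. *Avtomatika i Telemekhanika*, 1960.

[17] D. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 1988.

## Appendix A Proposed Algorithms

### A.1 Algorithm 2: Self-Tuning Controller

Run the following on consecutive horizons $T=d,2d,4d,\dots$

1. Let $\hat\delta_0$ be the least number at least $1/T$ with $T\varepsilon_B(\hat\delta_0)\ge\sqrt T$. Put $\hat\delta_j=2^j\hat\delta_0$ and $r_j=T\varepsilon_B(\hat\delta_j)$.
2. In phase $j=0,1,\dots$, restart Algorithm 1 with (4) evaluated at $\hat\delta_j$. If $\hat\delta_j>1/d$, instead deploy $0$ until the horizon ends.
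3. End phase $j$ once the sum of $e_t^2-1$ over the phase exceeds $C_2r_j$, where $C_2=4(3+C_1)$.

### A.2 Algorithm 3: Probing Controller

For a sufficiently large universal constant $C$, put

$$\ell=\lceil C\log(2T)\rceil,\qquad H=Cd\ell^4,\qquad L=\lceil d^{1/3}\delta^{-2/3}\rceil,\qquad\Gamma=\sqrt{HL}.$$

Let $B_k$ be the interval of integers that ends at $k$ and whose length is the largest power of two dividing $k$. Each epoch starts with $v_1=0$ and consists of stages $k=1,2,\dots$

1. Deploy $v_k$ for one round. With that round's error $e$ and input $x$, set $g_k=ex$ and $v_{k+1}=v_k+g_k/(H+k)$.
2. Deploy $v_k+h_k/\Gamma$ for $\ell$ rounds, where $h_k=\sum_{j\in B_k}g_j$. Raise an alarm if one of these errors exceeds $10\sqrt\ell$ in absolute value.
3. Start a new epoch if an alarm was raised or $k=L$.

Given the errors, every deployed vector is a linear combination of past inputs. The algorithm therefore has the form (1).

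## Appendix B Proofs

### B.1 Proof for Lemma 1

Drop the index $t$, and mark time $t+1$ by a prime. Put $u=\theta-w$ and $s^2=1+m$. Given the past, $e\sim\mathcal N(0,s^2)$, and Gaussian conditioning gives

$$\mathbb E_t[x\mid e]=\frac{ue}{s^2},\qquad\mathbb E_t[\|x\|^2\mid e]\le d+\frac{me^2}{s^4}.$$

**A weighted distance inequality.** Let $p$ be a point determined by the past. Put $D=\|p-w\|^2$, and suppose that $\langle p-w,u\rangle\ge D$. Then

$$\mathbb E_t[\|p-w'\|^2\mid e]\le D-2\eta D\frac{e^2}{s^2}+\eta^2\Big(de^2+\frac{me^4}{s^4}\Big).$$

Define $\beta=1-\sqrt{(H+2)/(H+2+2m)}$. A Gaussian integral gives

$$\bar\lambda:=\mathbb E_t\lambda=\exp(-1/L)(1-\beta).$$

Weighting the law of $e$ by $\lambda/\bar\lambda$ turns it into $\mathcal N(0,\kappa s^2)$, where $\kappa=\frac{H}{H+2}(1-\beta)^2\le1$. Since $L\ge H$, we have $\kappa\bar\lambda\ge1-3/H-3\beta$.

With $A=ds^2+3m\le d+4dm$, it follows that

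$$\mathbb E_t\|p-w'\|^2\le D-2\eta D+\eta^2A,$$

$$\mathbb E_t\big[\lambda\|p-w'\|^2\big]\le D-2\eta D+\eta^2A-\beta D+6\eta D(1/H+\beta).$$

Now $N'=(H+\frac12)+\lambda n$. Multiply the two lines by $H+\frac12$ and by $n$, and add them. Using $\eta N=1$, $n\eta\le1$ and $6\eta\le6/H\le\frac12$, we obtain

$$\mathbb E_t\big[N'\|p-w'\|^2\big]\le ND-\Big(1+\frac{n\beta}{2}\Big)D+2d\eta+\frac{8dm}{H}.\tag{5}$$

**The term $\Phi$.** Take $p=\theta$, and let $\bar m=\min\{m,16\}$. The inequality $1-(1+y)^{-1/2}\ge\frac14\min\{y,1\}$ gives $\beta\ge\bar m/(4H)$.

The function $\phi(q)=\sqrt{H(H+q)}$ is concave, with $0<\phi'\le\frac12$. Put $y=n\bar m/H$. Because $m\mapsto m\,\phi'(Nm)$ is increasing,

$$\phi'(Nm)\,m\Big(1+\frac{n\beta}2\Big)\ge\frac{\bar m(1+y/8)}{2\sqrt{17+y}}\ge\frac{\bar m}{2\sqrt{17}}\ge\frac{\bar m}{9}.$$

Apply the tangent bound for $\phi$ at $Nm$, together with (5). The map $\theta\mapsto\phi(N'\|\theta-w'\|^2)$ is $\sqrt{HN'}$-Lipschitz, so moving the target to $\theta'$ gives

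$$\mathbb E_t\Phi'-\Phi\le-\frac{\bar m}{9}+d\eta+\frac{4dm}{H}+\delta_t\,\mathbb E_t\sqrt{HN'}.\tag{6}$$

**The term $\Psi$.** Let $p$ be the projection of $w$ onto $\mathbb B$. Then $D=U$, and $\langle p-w,\theta-p\rangle\ge0$ because $\theta\in\mathbb B$. So (5) applies. Since $U'\le\|p-w'\|^2$,

$$\mathbb E_t\Psi'-\Psi\le-U+2d\eta+\frac{8dm}{H}.\tag{7}$$

**The term $\Lambda$.** Write $N'=(N+\frac12)(1-\pi+\pi\lambda)$, where $\pi=n/(N+\frac12)\in[0,1]$. By concavity of the logarithm,

$$\log N'\ge\log N+\frac\eta3+\pi\log\lambda .$$

Moreover,

$$\mathbb E_t\log\lambda=\tfrac12\log\Big(1+\frac2H\Big)-\frac{1+m}{H}-\frac1L\ge-\frac mH-\frac1{H^2}-\frac1L .$$

As $H^2\ge L$, this gives

$$\mathbb E_t\Lambda'-\Lambda\le-\frac\eta3+\frac mH+\frac2L.\tag{8}$$

**Combination.** From $\sqrt m\le\sqrt U+2$ we get

$$m\le\bar m+4U.\tag{9}$$

Add (6), (7) and (8) with weights $9$, $4$ and $51d$. The terms in $d\eta$ cancel. The terms in $m$ and $U$ total

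$$-\bar m-4U+\frac{119\,dm}{H}\le-\frac m2 .$$

The remaining terms are those in the statement. ∎

### B.2 Proof for Lemma 2

Write $w=b+\mathbf Cx\in\mathbb R^{2L}$, where $\mathbf C=(c_{t,s})$ is strictly lower triangular. Both $b$ and $\mathbf C$ are functions of the errors and the seed $\omega$. Let $\mathbb P_\theta$ be the law of $(\omega,x,e)$ under the target $\theta$.

Put $\gamma=1/(280\sqrt K)$, and assume $\rho(0)<c_0/K=\gamma^2/20$. We show that $\rho(\epsilon)\ge\sqrt L/128$.

**Step 1: Low cost forces small coefficients.** Let $\mathbb Q$ be the law under which all $x_t$ and $e_t$ are independent standard normals, independent of $\omega$. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)=\tfrac12\sum_t\mathbb E_0[w_t^2x_t^2]=\tfrac12\rho(0).$$

Markov's and Pinsker's inequalities give

$$\mathbb Q(\|w\|_2>\gamma)\le\tfrac1{20}+\tfrac12\sqrt{\rho(0)}\le0.051 .$$

Under $\mathbb Q$ and given $(\omega,e)$, the vector $w$ is $\mathcal N(b,\mathbf C\mathbf C^\top)$. Hence

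$$\mathbb E_{\mathbb Q}\Big[\exp\Big(-\frac{\|w\|_2^2}{2\gamma^2}\Big)\Bigm|\omega,e\Big]\le\det\Big(I+\frac{\mathbf C\mathbf C^\top}{\gamma^2}\Big)^{-1/2}\le\Big(1+\frac{\|\mathbf C\|_F^2}{\gamma^2}\Big)^{-1/2}.$$

It follows that $\mathbb Q(\|w\|_2\le\gamma,\ \|\mathbf C\|_F>20\gamma)\le\exp(1/2)/20\le0.083$. Therefore

$$\mathbb Q\big(\|b+\mathbf Cx\|_2\le\gamma,\ \|\mathbf C\|_F\le20\gamma\big)\ge0.85.\tag{10}$$

**Step 2: Passivity bounds the gain in $\ell_4$.** For $t\le L$, let

$$S_t=\sum_{s<t}c_{t,s}^2,\qquad W_t=\sum_{s<t}(t-s)c_{t,s}^2 .$$

Since $s+2(t-s)\le2L$, condition (3) gives $W_t\le K^2\|\mathbf C\|_F^2$.

We follow the standard proof of Carlson-type inequalities. For $h>0$, Hölder's inequality gives

$$\sum_s|c_{t,s}|^{4/3}\le\Big(\sum_s(t-s+h)c_{t,s}^2\Big)^{2/3}\Big(\sum_{a\ge1}(a+h)^{-2}\Big)^{1/3}\le(W_t+hS_t)^{2/3}h^{-1/3}.$$

For a nonzero row, take $h=W_t/S_t$. This yields $\|c_{t,\cdot}\|_{4/3}^4\le4W_tS_t$. Applying Hölder's inequality to each row, we get for every vector $z$

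$$\Big(\sum_{t\le L}(\mathbf Cz)_t^4\Big)^{1/4}\le\sqrt{2K}\,\|\mathbf C\|_F\|z\|_4.\tag{11}$$

**Step 3: Reverse the regression.** Put $u_t=\epsilon-w_t$, which is determined before round $t$. Under $\mathbb P_\epsilon$ we have $e_t=u_tx_t+\xi_t$.

Define a second law $\widetilde{\mathbb P}$ by drawing independent standard normals $e_t,\zeta_t$ and setting

$$x_t=u_te_t+\zeta_t .$$

Given the past, $(x_t,e_t)$ is a centered Gaussian pair under both laws. The covariances are

$$\Sigma=\begin{pmatrix}1&u_t\\u_t&1+u_t^2\end{pmatrix},\qquad\widetilde\Sigma=\begin{pmatrix}1+u_t^2&u_t\\u_t&1\end{pmatrix}.$$

Both determinants equal $1$, and $\operatorname{tr}(\Sigma^{-1}\widetilde\Sigma)=2+u_t^4$. The conditional divergence in round $t$ is therefore exactly $u_t^4/2$.

Let $\tau$ be the first $t\le L$ with $\sum_{s\le t}u_s^4>1/16$, and let $\tau=L+1$ if there is none. The event $\{t<\tau\}$ is determined before round $t$. By the chain rule, the two laws of

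$$\big(\omega,(x_t,e_t)_{t<\tau}\big)$$

have divergence at most $1/32$. Their total variation distance is thus at most $1/8$.

**Step 4: The drift remains uncorrected.** Work under $\widetilde{\mathbb P}$, and put $z_t=u_te_t\mathbf 1\{t<\tau\}$. Since $e_t$ is independent of the past, $\widetilde{\mathbb E}\|z\|_4^4\le3/16$. So $\|z\|_4^4\le2$ with probability at least $0.9$.

The triple $(\omega,\zeta,e)$ has law $\mathbb Q$. By (10), with probability at least $3/4$ we have simultaneously

$$\|b+\mathbf C\zeta\|_2\le\gamma,\qquad\|\mathbf C\|_F\le20\gamma,\qquad\|z\|_4^4\le2 .$$

For $t\le\min\{\tau,L\}$ we have $w_t=(b+\mathbf C\zeta)_t+(\mathbf Cz)_t$. On the event above, (11) gives

$$\Big(\sum_{t\le\min\{\tau,L\}}w_t^4\Big)^{1/4}\le\gamma+34\sqrt K\gamma\le\frac18 .$$

The corresponding norm of $u$ is at most $\epsilon L^{1/4}+\frac18=\frac38<\frac12$. Hence $\tau=L+1$. By the Cauchy–Schwarz inequality,

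$$\Big(\sum_{t\le L}u_t^2\Big)^{1/2}\ge\epsilon\sqrt L-\frac{L^{1/4}}8=\frac{L^{1/4}}{8}.$$

So the event $\{\tau=L+1,\ \sum_{t\le L}u_t^2\ge\sqrt L/64\}$ has $\widetilde{\mathbb P}$-probability at least $3/4$. It depends only on the stopped data of Step 3, so its $\mathbb P_\epsilon$-probability is at least $5/8$. Therefore $\rho(\epsilon)\ge\sqrt L/128$. ∎

### B.3 Proof for Proposition 1

**Part 1.** Let $L=\lceil d^{1/3}\delta^{-2/3}\rceil$, so that $d\le L\le T$. On each complete block of $L$ rounds, draw the coordinates of the target independently and uniformly from $\{\pm1/(2\sqrt L)\}$. Keep the last target on the remaining rounds. The targets lie in $\mathbb B$, and $P_T\le(T/L)\sqrt{d/L}\le\delta T$.

Flipping one sign changes the law of the data in a block by divergence $1/2$, and hence by total variation at most $1/2$. In each round, any estimate of that sign therefore errs with probability at least $1/4$. Each round of a complete block thus has expected excess error at least $d/(16L)$. Summing gives $\sup R_T\gtrsim dT/L\gtrsim T(d\delta)^{2/3}$.

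**Part 2.** Fix a coordinate $i$. The variables $\zeta_t=e_tx_{t,i}-(\theta_{t,i}-w_{t,i})$ are martingale differences with variance at least $1$. Solving (1) gives

$$w_{\cdot,i}=b'+S(\theta_{\cdot,i}+\zeta),$$

where $b'$ and the strictly lower triangular matrix $S$ are deterministic and do not depend on the target.

Split time into $\lfloor T/L\rfloor$ windows of length $L=\lceil\sqrt{d/\delta}\rceil\le T$. Call a coordinate *quiet* in a window if the corresponding diagonal block of $S$ has Frobenius norm at most $1/2$. A coordinate that is not quiet contributes variance at least $1/4$ in that window. If at least half of the windows have no quiet coordinate, then $R_T\gtrsim dT/L$.

Otherwise, take as many windows with a quiet coordinate as possible, up to $\lfloor\delta T\rfloor$, and process them in time order. In each, set the target's quiet coordinate to $\pm\frac12$, and keep the target zero elsewhere. Each such window adds at most $1$ to $P_T$. The two signs give mean-error vectors on the window at distance at least $\sqrt L/2$. One sign therefore costs at least $L/16$, and $R_T\gtrsim\min\{\delta TL,T\}$.

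In both cases $R_T\gtrsim T\sqrt{d\delta}$. ∎

### B.4 Proof for Theorem 1

Since $\mathbb E_t\lambda_t\le\exp(-1/L)$, induction gives $\mathbb En_t\le L$. Hence $\mathbb EN_t\le2L$.

Set $\theta_{T+1}=\theta_T$ and sum Lemma 1. By Jensen's inequality,

$$\tfrac12R_T\le V_1-\mathbb EV_{T+1}+\frac{102\,dT}{L}+9\sqrt{2HL}\,P_T .$$

Here $V_1\le9\sqrt2H\le13\sqrt{HL}$. Also,

$$-\mathbb EV_{T+1}\le51d\log(2L/H)\le51d\sqrt{2L/H}\le\sqrt{HL}.$$

This proves the first bound.

Both terms in the minimum in (4) are at least $d$, so $240d\le H\le L\le H^2$. Axiom 1 gives $1+P_T\le2\delta T$. Finally,

$$\delta\sqrt{HL}\lesssim\delta\sqrt{dL}+\delta L^{3/4}\lesssim\varepsilon_B(\delta),\qquad d/L\le\varepsilon_B(\delta).\qquad∎$$

### B.5 Proof for Corollary 1

Consider one horizon of length $T$, and condition on the history at the start of phase $j$. Sums below begin at the start of that phase. We have

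$$e_t^2-1=(G_t^2-1)+m_tG_t^2 .$$

Let $Y$ be the largest absolute partial sum of $G_t^2-1$ up to the end of the horizon. Doob's inequality gives $\mathbb EY\le3\sqrt T\le3r_j$.

**Each phase costs $O(r_j)$.** If the phase deploys $0$, its cost is at most $T\le r_j$. Otherwise let $\sigma$ be its last round. The stopping rule implies $\sum_{t<\sigma}m_tG_t^2\le C_2r_j+Y$. With $\bar m_t=\min\{m_t,16\}$,

$$\mathbb E\sum_{t\le\sigma}\bar m_t=\mathbb E\sum_{t\le\sigma}\bar m_tG_t^2\le C_2r_j+\mathbb EY+16\,\mathbb E\max_tG_t^2\lesssim r_j ,$$

where we used $\mathbb E\max_tG_t^2\le\sqrt{3T}$.

Next add (7) and (8) with weights $4$ and $24d$, and sum up to $\sigma$. The process $n_t-t/2$ is a supermartingale, so $\mathbb EN_{\sigma+1}\le H+T/2$. Therefore

$$4\,\mathbb E\sum_{t\le\sigma}U_t\le\tfrac14\,\mathbb E\sum_{t\le\sigma}m_t+\frac{48\,dT}{L}+24d\log(1+T/d).$$

The last two terms are $O(r_j)$, by (4) and because $r_j\ge d^{2/3}T^{1/3}$. Now (9) gives $\mathbb E\sum_{t\le\sigma}m_t\lesssim r_j$.

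**Late phases are rare.** Let $j^*$ be the first index for which $\hat\delta_{j^*}T$ is at least the path length in the horizon. For $j\ge j^*$, apply Theorem 1 to an uninterrupted run of phase $j$. The expected maximum of $\sum(e_t^2-1)$ is at most $(3+C_1)r_j$. The threshold is therefore crossed with probability at most $1/4$.

Since $2^{4/7}r_j\le r_{j+1}\le2r_j$, the total cost is at most a constant times

$$\sum_{j\le j^*}r_j+\sum_{j>j^*}4^{-(j-j^*)}r_j\lesssim r_{j^*}.$$

This is the claimed bound for one horizon. It also covers an unfinished horizon, by extending the target as a constant. The bounds for successive horizons, evaluated at the total path length, grow geometrically. Summing them completes the proof. ∎

### B.6 Proof for Theorem 2

The first term is Proposition 1(1). For the second, put

$$L=\Big\lceil\Big(\frac{d}{K\delta}\Big)^{4/7}\Big\rceil,\qquad q=\delta L^{5/4},\qquad\epsilon=\tfrac14L^{-1/4}.$$

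If $d/(K\delta)<1$, the second term is below $\delta$ and the first term dominates. Otherwise $L\le2(d/(K\delta))^{4/7}$. If in addition $q>1/2$, then $\delta\gtrsim d^{-5/2}$, and the first term again dominates up to a constant.

We may therefore assume this bound on $L$ and $q\le1/2$. Then $T\ge1/\delta\ge2L$ and $q\sqrt L\ge d/K$.

**The targets.** Divide time into $\lfloor T/(2L)\rfloor$ windows of length $2L$, and let $J=\lfloor2\delta TL^{1/4}\rfloor\ge\delta TL^{1/4}$. The target is zero except in *bumped* windows.

As long as fewer than $J$ windows have been bumped, bump the next one with probability $q$. In a bumped window, one uniformly random coordinate of the target equals $\epsilon$. These choices are independent of the inputs, the noise and the seed.

Every outcome has $P_T\le2\epsilon J\le\delta T$. The expected number of bumps is at most $qT/(2L)\le J/2$. By Markov's inequality, each window begins with fewer than $J$ earlier bumps with probability at least $1/2$.

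**Reduction to one coordinate.** Condition on the history before such a window, and fix a coordinate $i$. Compare the scenario with no bump to the scenario with a bump in coordinate $i$. Define

$$e_t'=(\theta_{t,i}-w_{t,i})x_{t,i}+\xi_t .$$

In both scenarios,

$$e_t=e_t'-\sum_{k\ne i}w_{t,k}x_{t,k}.$$

Treat the inputs $x_{t,k}$ with $k\ne i$ as part of the seed. By (1) and induction, the errors up to time $t$ are functions of this seed and of the $e_s'$ with $s\le t$. The functions are the same in both scenarios. Terms of (1) from before the window are absorbed into $b_{t,i}$.

Coordinate $i$ is thus a scalar $K$-passive learner with errors $e'$. Lemma 2 applies to its conditional costs $\rho_i(0)$ and $\rho_i(\epsilon)$.

**Summation.** The conditional expected cost of the window is at least

$$\sum_{i=1}^d\Big[(1-q)\rho_i(0)+\frac qd\,\rho_i(\epsilon)\Big]\ge d\min\Big\{\frac{c_0}{2K},\frac{q\sqrt L}{128\,d}\Big\}=\frac{c_0d}{2K}.$$

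There are at least $T/(4L)$ windows. The average of $R_T$ over the random targets is therefore at least

$$\frac{c_0\,dT}{16KL}\gtrsim T(d/K)^{3/7}\delta^{4/7}.$$

Some fixed target sequence has at least this cost. ∎

### B.7 Proof for Theorem 3

Within an epoch, let $\theta_{(k)}$ be the target in the learning round of stage $k$. Put $u_k=\theta_{(k)}-v_k$ and $\zeta_k=g_k-u_k$. The $\zeta_k$ are martingale differences, and the update gives

$$v_{k+1}=\frac1{H+k}\sum_{j\le k}\big(\theta_{(j)}+\zeta_j\big).\tag{12}$$

**A good event.** With probability at least $1-(2T)^{-14}$, the following both hold:

- (a) in every epoch, $\|\sum_{j\in I}\zeta_j\|\le\sqrt{H|I|}$ for every interval $I$ of stages;
- (b) $|G_t|\le\sqrt\ell$ for all $t$, and every $\ell$ consecutive rounds contain one with $|G_t|\ge1$.

Statement (b) follows from a union bound. For (a), fix a starting round and stop the uninterrupted epoch once $\|u_k\|>3$. The stopped increments have $L^p$ norm $O(p\sqrt d)$.

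For martingale differences in a Hilbert space and $p\ge2$, Burkholder's inequality [17] states that

$$\Big\|\sum\zeta_j\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum\|\zeta_j\|^2\Big)^{1/2}\Big\|_{L^p}.$$

On an interval $I$, the right side is $O(p^2\sqrt{d|I|})$. Markov's inequality with $p=\ell$ bounds the failure probability for $I$ by $\exp(-\ell)$. Take a union bound over at most $T^3$ starting rounds and intervals. On the resulting event, (12) gives $\|v_k\|\le3/2$ by induction, so the stopping never occurs.

**Bias and noise.** Work on the good event. Let $P_E$ be the path length of the target within an epoch $E$. Write $u_k=a_k+f_k$, where

$$a_k=\theta_{(k)}-\frac{H\theta_{(1)}+\sum_{j<k}\theta_{(j)}}{H+k-1},\qquad f_k=\frac{H\theta_{(1)}-\sum_{j<k}\zeta_j}{H+k-1}.$$

By (a), $\|f_k\|\le\sqrt{2H/k}$. Hence

$$\sum_k\|f_k\|^2\lesssim H\ell,\qquad\Big\|h_k-\sum_{j\in B_k}a_j\Big\|\le4\Gamma.\tag{13}$$

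We also have $a_1=0$ and

$$a_{k+1}=\Big(1-\frac1{H+k}\Big)a_k+\theta_{(k+1)}-\theta_{(k)}.$$

Taking norms and telescoping gives

$$\|a_k\|\le\min\{2,P_E\},\qquad\sum_k\|a_{k+1}-a_k\|\le2P_E.\tag{14}$$

**What the probes certify.** In a probe round,

$$e_t=G_t\sqrt{1+\|\theta_t-v_k-h_k/\Gamma\|^2},\qquad\|\theta_t-v_k\|\le3 .$$

By (b), an alarm implies $\|h_k\|>6\Gamma$. By (13) and (14), it then implies $P_E\ge\Gamma/L$. The number of epochs is therefore at most

$$1+\frac TL+\frac{P_TL}{\Gamma}.\tag{15}$$

A completed stage without an alarm has $\|h_k\|\le13\sqrt\ell\,\Gamma$, again by (b). Hence $\|\sum_{j\in B_k}a_j\|\le17\sqrt\ell\,\Gamma$.

Each prefix $\{1,\dots,k\}$ is a disjoint union of at most $\ell$ blocks $B_{k'}$ with $k'\le k$. The last stage of the epoch adds at most $2$ to a prefix sum. So all prefix sums of the $a_k$ have norm $O(\ell^{3/2}\Gamma)$. Summation by parts and (14) give

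$$\sum_k\|a_k\|^2\lesssim\ell^{3/2}\Gamma P_E.\tag{16}$$

**Total cost.** Each index lies in at most $\ell$ blocks. By (a) and the Cauchy–Schwarz inequality,

$$\sum_k\frac{\|h_k\|^2}{\Gamma^2}\le\frac{2L\ell\sum_k\|u_k\|^2+2HL\ell}{HL}\le2\sum_k\|u_k\|^2+2\ell .$$

Within a stage, $\|\theta_t-\theta_{(k)}\|^2$ is at most twice the path length in that stage. A stage has $\ell+1$ rounds. By (13) and (16), the epoch costs

$$O\big(\ell^{5/2}\Gamma P_E+\ell^2H\big).$$

Sum over epochs, using (15), $HL/\Gamma=\Gamma$ and $L\le T$. On the good event,

$$\sum_tm_t\lesssim\ell^{5/2}\Gamma\delta T+\frac{\ell^2HT}{L}\lesssim\ell^6\,T(d\delta)^{2/3}.$$

**The bad event.** For $\eta\le1/H$ and a fixed vector $v$, expanding the fourth power gives

$$\mathbb E\|(I-\eta xx^\top)v\|^4\le\big(1-4\eta+O(d\eta^2)\big)\|v\|^4\le\|v\|^4 .$$

Each learning step therefore increases the $L^4$ norm of the stored iterate by $O(1)$, and a reset cannot increase it. Since $d\le T$, every deployed vector has $L^4$ norm $O(T^3)$. Thus $\sum_tm_t$ has $L^2$ norm $O(T^7)$. By the Cauchy–Schwarz inequality, the bad event contributes $O(1)$ to $R_T$. ∎

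## Appendix C Limitation

The results concern linear heads, isotropic Gaussian features, a known constant noise variance, and drift that does not react to the learner. They bound expected time-averaged error, since an abrupt change can make a single round arbitrarily close to the worst case.

Theorem 2 covers controllers that observe the fused error and satisfy (1) and (3). This includes the learning-rate loop of LS-OGD when it drives gradient descent. It does not cover Adam-type normalization, retraining on stored samples, or controllers that also observe separate errors for each modality. The full system in [1] uses the first and last of these.

We do not determine whether the $\sqrt T$ term in Corollary 1 or the logarithms in Theorem 3 are necessary, or whether the dependence on $K$ in Theorem 2 is sharp.
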